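# The sharp threshold of low-noise matrix factorization with discrete priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest rank at which two random matrices can be recovered from precise observations of their product. The factors have i.i.d. entries drawn from fixed, finitely supported laws on the integers. Their product is observed exactly, or with Gaussian noise that is polynomially small relative to its entries. In both the symmetric and non-symmetric models, we compute the mutual information to leading order and show that it attains the counting bound. Given infinitesimal side information, the optimal error jumps from zero to the prior variance at an explicit critical rank of order $m\ln m$, where $m$ is the size of the observed matrix. For uniform signs and no noise we obtain exact recovery without side information. A random $m\times n$ sign matrix is determined by its Gram matrix, up to the order and signs of its columns, with probability tending to one if $n\le(\frac14-\varepsilon)m\log_2m$, and to zero if $n\ge(\frac14+\varepsilon)m\log_2m$. All results are information-theoretic.

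## 1 Introduction

### 1.1 Motivation

Maillard, Krzakala, Mézard and Zdeborová [1] begin their study of extensive-rank matrix factorization by asking when the factors can be recovered at all. They work with rank proportional to the matrix size. They show that the entries of the product have correlations that contribute to the free entropy, which invalidates the earlier solution of [2].

For discrete priors and precise data, one can hope to go beyond proportional rank. An entry of the product is an integer with fluctuations of order $\sqrt n$, so it carries at most about $\frac12\ln n$ nats. Comparing this with the entropy of the factors leaves room for ranks of order $m\ln m$.

Whether this bound is attained is again a question about correlations between the entries. Over a finite field with uniform entries the analogous statement is false, because the orthogonal group preserves $XX^\top$. We prove that for discrete priors on the integers the bound is attained, with the exact constant.

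### 1.2 Setting of the problem

A *discrete prior* is a fixed law $P$ on $\mathbb Z$ with finite support and at least two atoms. We write $h_P$ for its entropy in nats.

**Model $XX^\top$.** The matrix $X\in\mathbb Z^{m\times n}$ has i.i.d. entries from a discrete prior of entropy $h$. We observe
$$Y_{\mu\nu}=(XX^\top)_{\mu\nu}+\sigma Z_{\mu\nu},\qquad \mu<\nu .$$

**Model $FX$.** The independent matrices $F\in\mathbb Z^{m\times n}$ and $X\in\mathbb Z^{n\times p}$ have i.i.d. entries from discrete priors of entropies $h_F$ and $h_X$. The ratio $p/m$ tends to a positive constant. We observe $Y=FX+\sigma Z$.

In both models $Z$ is standard Gaussian, and
$$\ln(1+\sigma)=\Big(\frac{1-\gamma}2+o(1)\Big)\ln m\qquad\text{for some }\gamma\in(0,1].$$
The noiseless channel has $\gamma=1$. In the normalization of [1], the case $\gamma<1$ corresponds to $\Delta=\sigma^2/n=m^{-\gamma+o(1)}$.

Put $\ell=\frac\gamma2\ln m$ and define the critical rank
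$$n_c=\frac{m\ell}{2h}\quad(\text{Model }XX^\top),\qquad n_c=\frac{mp\,\ell}{mh_F+ph_X}\quad(\text{Model }FX).$$

**Permutation symmetry –** As in [1], we define the error after breaking the symmetry with a little side information. Each entry of the factors is revealed independently with probability $\eta$, and $\mathrm{MMSE}(\eta)$ is the resulting minimal mean squared error per entry of a given factor.

**Notation –** We write $H$ for Shannon entropy, $\mathfrak h$ for differential entropy and $d_H$ for Hamming distance. The columns of $X$ are $x_i$, and $X_R$ is its restriction to a set $R$ of rows.

### 1.3 Related works

**Proportional rank –** At constant noise, Barbier, Camilli, Ko and Okajima [3] give numerical and mean-field evidence for a first-order factorization transition. Yun and Dudeja [4] analyze denoisers for rotationally invariant signals under entrywise channels. Neither work treats the regime considered here.

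**Sign factorizations –** Kueng and Tropp [5] recover sign factors efficiently up to rank of order $\sqrt m$. The theorem of Odlyzko [6] on spans of random sign vectors, as strengthened in [7], gives identifiability for $n\le m-C$. That argument uses the column space, which says nothing once it is all of $\mathbb R^m$. Fourier analysis of the Gram matrix gives very precise estimates when $n$ is at least cubic in $m$ [8]. When one factor is known, our problem becomes the coin-weighing problem of Erdős and Rényi [9].

**Methods –** We use the pinning idea of Montanari [10] and a discrete form of Eldan's stochastic localization [11]. Lemma 5 is a variant of the anti-concentration theorem of Rao and Yehudayoff [12]. Lemma 6 is in the spirit of Hochman's inverse theorem [13] and of the weak polynomial Freiman–Ruzsa theorem [14]. What we need from it is the exact coefficient $\frac12$ in growing dimension. Its proof borrows from the entropic central limit theorem [15] the fact that a nearly additive score is nearly linear.

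### 1.4 Organization of the paper and main results

**Theorem 1 (Mutual information and MMSE).** *Consider either model, with $N$ observed entries and $n/n_c\to c\in(0,\infty)$.*

1. *The mutual information $I$ between the factors and $Y$ satisfies $I/(N\ell)\to\min(c,1)$.*
2. *If $c<1$, then $\mathrm{MMSE}(\eta)\to0$ for every $\eta>0$. If $c>1$, then $\lim_{\eta\downarrow0}\liminf_m\mathrm{MMSE}(\eta)$ is the variance of the prior.*

**Theorem 2 (Exact factorization of sign matrices).** *Let $X$ be uniform in $\{\pm1\}^{m\times n}$ and fix $\varepsilon>0$. Consider the event that every $X'\in\{\pm1\}^{m\times n}$ with $X'X'^\top=XX^\top$ is obtained from $X$ by a signed permutation of the columns. Its probability tends to $1$ if $n\le(\frac14-\varepsilon)m\log_2m$, and to $0$ if $n\ge(\frac14+\varepsilon)m\log_2m$.*

- Section 2 proves Theorem 1. We bound from below the information carried by one new row, and integrate this bound along the critical line.
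- Section 3 deduces Theorem 2 through a rigidity lemma.
- The appendices prove the auxiliary lemmas.

## 2 Derivation of the mutual information

The information is at most the entropy of the factors, which is $(c+o(1))N\ell$. Each entry of the product is an integer of variance $O(n)$, so its observation carries at most $\ell+o(\ell)$ nats. This gives the upper bound in Theorem 1.

For the lower bound we may increase the noise. We therefore assume $\sigma\ge\ln m$ in Sections 2.1–2.4.

### 2.1 The information carried by one row

**Proposition 3.** *Fix discrete priors $P,Q$ and a constant $C_0$. Suppose that*
$$m/C_0\le k\le C_0m,\qquad n\ge m\ln m/C_0,\qquad nh_Q\le k\ell .$$
*Let $X\in\mathbb Z^{k\times n}$ have i.i.d. entries from $P$. Let $\mathcal Y$ be any random variable, and let $\beta\in[0,1]$ satisfy*
$$H(x_1,\dots,x_t\mid\mathcal Y)\ge\beta tkh_P\qquad\text{for all }t\le m.$$
*Let $u\sim Q^{\otimes n}$ and $z\sim\mathcal N(0,\mathrm{Id}_k)$ be independent of each other and of $(X,\mathcal Y)$, and put $y=Xu+\sigma z$. Then, uniformly,*
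$$I(X,u;y\mid\mathcal Y)\ge(1-\beta)nh_Q+\beta k\ell-o(m\ln m).$$

The idea is that the uncertainty in $X$ spreads $y$ over a subspace $V$ of dimension at least about $\beta k$. This subspace has a short description, so $X$ still acts on $u$ like a random matrix modulo $V$. Three lemmas make this precise.

**Lemma 4.** *Let $x\sim P^{\otimes b}$, let $\mathcal G$ be arbitrary, and let $u\sim Q^{\otimes b}$ be independent of $(x,\mathcal G)$. As $b\to\infty$,*
$$H(u\cdot x\mid u,\mathcal G)\ge\frac{\ln b}2\Big(\frac{H(x\mid\mathcal G)}{bh_P}-o(1)\Big).$$

**Lemma 5.** *In the scaling of Proposition 3, for every $\delta>0$ there is $c_\delta>0$ with the following property for large $m$. Let $k'\le k$, let $\Psi\in\mathbb R^{k'\times n}$ be fixed, and let $X'\in\mathbb Z^{k'\times n}$ have i.i.d. entries from $P$. With probability at least $1-e^{-c_\delta mn}$ over $X'$,*
$$I\big(u;(X'+\Psi)u+\sigma z\big)\ge\min(nh_Q,k'\ell)-\delta m\ln m,$$
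*where the information is computed with $X'$ frozen.*

**Lemma 6 (Sums fill a subspace).** *Fix $\varepsilon\in(0,1)$ and $C_0$, and let $m$ be large. Let $(X,\mathcal Y)$ be arbitrary, and let $D_0$ and $D_i=(\xi_i,S_i)$, $1\le i\le K$, be independent given $(X,\mathcal Y)$. Suppose that $K\in[\sqrt m,m]$ is a power of two, that $\xi_i\in\mathbb Z^k$ with $k\le C_0m$, and that $|\xi_i|_\infty\le B\le m$. Let $\mathcal P_r$ be generated by $\mathcal Y$ and $r$ further conditionally independent copies of $(D_0,\dots,D_K)$.*

*Then there exist*

- *an integer $r\le\ln^8m$,*
- *a $\mathcal P_r$-measurable subspace $V$, spanned by integer vectors with entries bounded by $2B$,*
- *observations $O=(O_i)$, where $O_i$ consists of $S_i$ and a function of $\xi_i$, $\mathcal P_r$ and independent noise,*

*such that*

(a) $\frac1K\sum_iI(\xi_i;O_i\mid\mathcal P_r,S_i)\le\varepsilon k\ln m$;

(b) $H(\xi_i\bmod V\mid\mathcal P_r,O_i)\le1$ *for every $i$*;

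(c) $H(\sum_i\xi_i\mid\mathcal P_{r+1},O)\ge\frac12\,\mathbb E[\dim V]\ln K-\varepsilon k\ln m$.

Lemmas 4 and 5 are proved in Appendix A, and Lemma 6 in Appendix B.

### 2.2 Proof of Proposition 3

Fix $\delta>0$, and then $\kappa\le\min(\delta,\frac14)$, small compared with $c_\delta$. Let $b=\lfloor m^\kappa\rfloor$ and let $K$ be the largest power of two with $Kb\le m$. Split the first $Kb$ columns into $K$ blocks of size $b$.

Let $S_i$ be the restriction of $u$ to block $i$, and let $\xi_i$ be the contribution of that block to $Xu$. Let $D_0$ be the contribution of the remaining columns. Thus $Xu=D_0+W$ with $W=\sum_i\xi_i$. Apply Lemma 6 with $B=O(b)$ and $\varepsilon=\kappa^2$, and write $d=\dim V$.

Choose a set $J$ of $d$ coordinates on which a basis of $V$ has a minor of maximal modulus. Then $V$ is the kernel of a map $\pi v=v_{J^c}-\Phi v_J$. The Cauchy–Binet formula gives $\det(\mathrm{Id}+\Phi\Phi^\top)\le2^k$.

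**The dimension of $V$ –** The $r$ copies carry $O(rKk\ln m)=o(kKb)$ nats about $X$. Hence the blocks of $X$ have average entropy at least $(\beta-o(1))bkh_P$ given $\mathcal P_r$. Apply Lemma 4 to each row of a block, conditioning on $\mathcal P_r$ and the earlier rows of that block. This gives
$$\frac1K\sum_iH(\xi_i\mid\mathcal P_r,S_i)\ge(\beta-o(1))\frac k2\ln b.$$

Conversely, $\xi_i$ is determined by $\pi\xi_i$ and its coordinates in $J$. With probability $1-o(1)$, all its coordinates lie within $\sqrt b\ln m$ of their means. So (b) gives
$$H(\xi_i\mid\mathcal P_r,O_i)\le\tfrac12(\mathbb Ed+o(k))\ln b.$$
Together with (a), these two bounds yield
$$\mathbb Ed\ge(\beta-3\kappa)k.\tag{1}$$

The map $y\mapsto(\pi y,y_J)$ preserves volume. Conditioning on $\mathcal P_r$ therefore gives $I(X,u;y\mid\mathcal Y)\ge T_1+T_2$, where
$$T_1=\mathfrak h(\pi y\mid\mathcal P_r)-\mathfrak h(\sigma\pi z\mid\mathcal P_r),\qquad T_2=\mathfrak h(y_J\mid\pi y,\mathcal P_r)-\mathfrak h(\sigma z_J\mid\pi z,\mathcal P_r).$$

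**Across $V$ –** Condition the first entropy in $T_1$ on $X$ and $z_J$. The determinant bound gives
$$T_1\ge I(u;\pi Xu+\sigma z_{J^c}\mid X,\mathcal P_r)-k.$$
For a fixed $V$, apply Lemma 5 conditionally on $X_J$, with $X'=X_{J^c}$ and $\Psi=-\Phi X_J$. By the choice of $\kappa$, there are at most $(4B+1)^{k^2}\le e^{c_\delta mn/2}$ possible subspaces. So with probability $1-o(1)$ the lemma holds for all of them at once. Since $u$ is independent of $(X,\mathcal P_r)$,
$$T_1\ge\mathbb E\min\big(nh_Q,(k-d)\ell\big)-2\delta m\ln m.$$

**Along $V$ –** Condition the first entropy in $T_2$ on $\mathcal H=(O,D_0,\pi W,\pi z,\mathcal P_r)$. This gives
$$T_2\ge H(W\mid\mathcal H)-H(W\mid W_J+\sigma z_J,\mathcal H).$$
The last term is at most $\mathbb Ed\,\ln\sigma+O(k)$, because $\lfloor\sigma z_J\rfloor$ then determines $W$.

Replacing $D_0$ by its version in copy $r+1$ preserves the law of $(W,O,D_0,\mathcal P_r)$. With (b), this shows that $H(W\mid\mathcal H)\ge H(W\mid\mathcal P_{r+1},O)-K$. Hence (c) gives
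$$T_2\ge\ell\,\mathbb Ed-O(\delta m\ln m).$$

Finally, since $nh_Q\le k\ell$,
$$d\ell+\min\big(nh_Q,(k-d)\ell\big)\ge(1-d/k)\,nh_Q+d\ell .$$
The right side is affine and nondecreasing in $d$. Use (1) and let $\delta\downarrow0$. ∎

### 2.3 Integration along the critical line

Keep $\sigma$ fixed. In Model $XX^\top$ with $k$ rows and $n$ columns, put
$$G(k,n)=H(X\mid Y),\qquad\beta(k,n)=\frac{H(x_1\mid Y)}{kh}\in[0,1].$$
Revealing a column reduces the model to the one with $n-1$ columns. Hence $\beta$ is nondecreasing in $n$, and
$$G(k,n)-G(k,n-1)=kh\,\beta(k,n).\tag{2}$$
For the same reason, Proposition 3 applies with $\beta=\beta(k,n-m)$. Adding a row $u$ changes $G$ by $nh-I(X,u;y\mid Y)$, so
$$G(k+1,n)-G(k,n)\le-\beta(k,n-m)\,(k\ell-nh)+o(m\ln m).\tag{3}$$

Let $n_k=\lfloor k\ell/2h\rfloor$ and $s_0=\lfloor m\sqrt{\ln m}\rfloor$. Take $\delta m\le k<m$ and $0\le s<s_0$. Use (2) to reach $n=n_{k+1}-s$, and then use (3). As $k\ell-nh=k\ell/2+o(m\ln m)$, we obtain
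$$G(k+1,n_{k+1}-s)-G(k,n_k-s)\le\frac{k\ell}2\big[\beta(k,n)-\beta(k,n-m)\big]+o(m\ln m).$$
The average of the bracket over $s$ is at most $m/s_0=o(1)$.

Now sum over $k$. The initial value of $G$ is $O(\delta^2m^2\ln m)$, and the last $s$ columns contribute at most $s_0mh$. Letting $\delta\downarrow0$ gives
$$G(m,\lfloor n_c\rfloor)=o(m^2\ln m).$$
By (2), both $G$ and $I=mnh-G$ are nondecreasing in $n$. This proves part 1 of Theorem 1 in the symmetric model.

### 2.4 The non-symmetric model

Let $F$ be $k\times n$ and $X$ be $n\times l$, and put $G=H(F,X\mid Y)$. Let $kh_F\beta_F$ be the entropy of one column of $F$ given $Y$, and $lh_X\beta_X$ that of one row of $X$.

Both $\beta_F$ and $\beta_X$ are nondecreasing in $n$. For $k,l\ge\delta m$, a unit increase of $k$ or $l$ raises them by at most $O(1/m)$. Near the ray through $(m,p,n_c)$, Proposition 3 and subadditivity bound the unit increments of $G$:
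$$\begin{aligned}
\Delta_kG&\le-\beta_X(n-m)\,(l\ell-nh_F)+o(m\ln m),\\
\Delta_lG&\le-\beta_F(n-m)\,(k\ell-nh_X)+o(m\ln m),\\
\Delta_nG&\le kh_F\beta_F(n+1)+lh_X\beta_X(n+1).
\end{aligned}$$

Follow this ray, shifted by $s$ in the last coordinate, in steps of $(m,p,n_c)/\sqrt m$, rounded to integers. In each step, increase $k$ and $l$ first, and then $n$. Up to $o(1)$, every $\beta$ in these bounds can then be evaluated at the final $(k,l)$ of the step.

The positive and negative coefficients cancel to leading order, because
$$m(p\ell-n_ch_F)=n_cph_X,\qquad p(m\ell-n_ch_X)=n_cmh_F.$$
Averaging over $s$ as before gives $G=o(m^2\ln m)$ at the critical rank. Monotonicity in $n$ completes the proof of part 1.

### 2.5 The minimum mean squared error

If $c<1$, the factors have conditional entropy $o(mn)$. With high probability they belong to a list of size $e^{o(mn)}$ determined by $Y$. A member of the list at Hamming distance at least $\delta mn$ from the truth matches the revealed entries with probability at most $(1-\eta)^{\delta mn}$. So any matching member has vanishing error.

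If $c>1$, let $\mathcal S$ be the side information, and let $I_n$ be the mutual information given $\mathcal S$ at rank $n$. The increments $I_n-I_{n-1}=I(x_1;Y\mid\mathcal S)$ are nonincreasing in $n$. Also,
$$I_{\lfloor n_c\rfloor}\ge(1-\eta-o(1))N\ell,\qquad I_n\le(1+o(1))N\ell.$$
It follows that $I(x_1;Y,\mathcal S)\le(O(\eta)+o(1))m$. The entries of $x_1$ are independent, so on average the information about each of them is $O(\eta)+o(1)$. Pinsker's inequality concludes.

In Model $FX$, replace $x_1$ by the pair formed by a column of $F$ and the matching row of $X$. ∎

## 3 Exact factorization of sign matrices

Call two sign matrices *equivalent* if they differ by a signed permutation of the columns. Non-uniqueness persists when columns are added, so we may take $n=(\frac14\pm\varepsilon)m\log_2m$, rounded, with $\varepsilon<0.1$.

Above the threshold, $XX^\top$ lies with high probability in a fixed set of $\exp((\frac14+o(1))m^2\ln m)$ matrices. Each of them accounts for at most $2^nn!$ uniquely determined matrices $X$. The total is $o(2^{mn})$, which proves the second assertion of Theorem 2. From now on $n$ is below the threshold.

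### 3.1 Typical sign matrices

Put $\theta(\tau)=\max(\sqrt{\tau/n},\,n^{-0.01})$, and let $c_0$ be a small constant. Call $X$ *good* if the following hold for every set $R$ of at least $0.9m$ rows.

- **(G1)** $|x_i\cdot x_j|\le m/10$ for $i\ne j$.
- **(G2)** Any $n^{0.99}$ or fewer columns of $X_R$ are linearly independent. The only sign vectors in their span are these columns and their negatives.
- **(G3)** On $\{0,\pm1\}^n$, the map $v\mapsto X_Rv$ vanishes only at $0$, and its fibres have at most $3^9$ points.
- **(G4)** For $\tau\le c_0n$, no $v\in\{0,\pm1\}^n$ with support size between $n^{0.05}$ and $2\tau$ is orthogonal to $\theta(\tau)m$ or more rows of $X$.
- **(G5)** If a sign matrix has the same Gram matrix as $X_R$ and differs from it in at most $n^{0.1}$ entries per row, then it differs in fewer than $n^{0.4}$ columns.

**Lemma 7.** *The matrix $X$ is good with probability $1-o(1)$.*

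The proof is in Appendix C.

### 3.2 Rigidity

**Lemma 8.** *Let $A,A'$ be matrices whose fibres on $\{0,\pm1\}^n$ have at most $3^9$ points. Let $u,u'$ be random sign vectors with $Au=A'u'$ and $H(u)\ge n\ln2-\lambda$. Then some signed permutation $\Pi$ satisfies*
$$\mathbb E\,d_H(u',\Pi u)\le C(\lambda+1),$$
*where $C$ is an absolute constant.*

We use the Friedgut–Kalai–Naor theorem [16]: a function $g:\{\pm1\}^n\to\{\pm1\}$ with degree-one Fourier weight $W_1(g)\ge1-\epsilon$ has $|\hat g(i)|\ge1-O(\epsilon)$ for some $i$. The same holds for $[-1,1]$-valued $g$. To see this, apply the theorem to $\operatorname{sign}g$ and use $\mathbb E(1-|g|)\le\epsilon$.

*Proof.* Relabel $u'$ so that the identity is an optimal $\Pi$. Put
$$p_j=\mathbb P(u_j'\ne u_j),\qquad\tau=\sum_jp_j,\qquad\Lambda=\lambda+1.$$
The fibre bound gives $H(u\mid u')=O(1)$, so $H(u')\ge n\ln2-O(\Lambda)$. Fix a small constant $\kappa$ and put $\rho=1-\kappa$.

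**Coupling with the uniform law –** Let $b_i=\mathbb E[u_i\mid u_{<i}]$, so that $\sum_i\mathbb Eb_i^2\le2\lambda$. Generate the pairs $(u_i,z_i)\in\{\pm1\}^2$ successively, with conditional probabilities
$$\tfrac14\big(1+b_iu_i+\rho(1-|b_i|)u_iz_i\big).$$
Then generate $u'$ given $u$.

The vector $z$ is uniform. The relative entropy of $(u,z)$ with respect to a $\rho$-correlated uniform pair is at most $4\sum_i\mathbb Eb_i^2/\kappa$. Put $g=\mathbb E[u\mid z]$ and $g'=\mathbb E[u'\mid z]$. Pinsker's inequality, applied coordinatewise, gives
$$\mathbb E|g-\rho z|^2+\mathbb E\big|\mathbb E[z\mid u]-\rho u\big|^2=O_\kappa(\Lambda).\tag{4}$$

**Noise stability –** Let $\tilde z$ be $\kappa$-correlated with $z$, and generate $(\tilde u,\tilde u')$ from $\tilde z$ by the same conditional law. Put $a=(u-\tilde u)/2$ and $a'=(u'-\tilde u')/2$.

The law of $(u,\tilde u)$ is within relative entropy $O_\kappa(\Lambda)$ of a correlated uniform pair. For such a pair, $u$ is uniform on the zero set of $a$, given $a$. Also $A'a'=Aa$, so $H(a'\mid a)=O(1)$. Therefore
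$$\ln2\;\mathbb E\#\{i:a_i=0\}-O_\kappa(\Lambda)\le H(u\mid a)\le H(u'\mid a')+O(1)\le\ln2\;\mathbb E\#\{j:a_j'=0\}+O(1).$$
In other words, $\mathbb E\,u'\cdot\tilde u'\ge\mathbb E\,u\cdot\tilde u-O_\kappa(\Lambda)$.

Expand both sides in the Fourier weights of $g'$ and $g$. The constant part of $g'$ has weight $O(\Lambda)$. By (4), its part of degree at least two has weight at most $8\tau+O_\kappa(\Lambda)$. Hence
$$\sum_j\big(W_1(g_j)-W_1(g_j')\big)\le8\kappa\tau+O_\kappa(\Lambda).\tag{5}$$

**Individual coordinates –** Write the vector of linear coefficients of $g_j$ as $\rho e_j+\zeta_j$. By (4), $\sum_j|\zeta_j|^2=O_\kappa(\Lambda)$. The vector for $g_j'$ differs from it by $w_j=\mathbb E[(u_j'-u_j)z]$, and $\sum_j|w_j|^2\le4\tau$.

By (4) again, $w_{jj}=-2\rho p_j$ up to errors of total size $O_\kappa(\sqrt{\Lambda\tau})$. Hölder's inequality and the bound $\mathbb E(v\cdot z)^4\le3|v|^4$ give $|w_j|^2\le7p_j^{3/2}$.

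Let $J=\{j:p_j>1/49\}$, so that $|J|\le49\tau$. Up to the errors just described, each term of (5) with $j\notin J$ is at least $(4\rho^2-1)p_j\ge p_j$. For $j\in J$ we use $W_1(g_j)\ge1-2\kappa-2|\zeta_j|$. We obtain
$$\sum_{j\notin J}p_j+\sum_{j\in J}\big(1-W_1(g_j')\big)\le\mathcal E,\qquad\mathcal E=C\kappa\tau+C_\kappa\big(\sqrt{\Lambda\tau}+\Lambda\big).$$

By the Friedgut–Kalai–Naor theorem, each $j\in J$ has an index $i(j)$ and a sign $s_j$ such that
$$\sum_{j\in J}\mathbb P\big(u_j'\ne s_jz_{i(j)}\big)=O(\mathcal E).$$
Discard the $O(\mathcal E)$ indices for which this probability exceeds $1/8$.

We have $\mathbb P(u_i\ne z_i)\le\kappa+|\zeta_i|$. So for all but $O_\kappa(\Lambda)$ indices $i\notin J$, the coordinate $u_i'$ equals $z_i$ with probability at least $7/8$. Each additional coordinate of $u'$ that tracks the same $\pm z_i$ this closely lowers $H(u')$ by a constant.

Thus, after discarding $O(\mathcal E)$ more indices, $j\mapsto i(j)$ is an injection into $J$. Extend it to a signed permutation of $J$, and use the identity outside $J$. The resulting mean distance is $O(\mathcal E)$, so $\tau=O(\mathcal E)$ by optimality. For $\kappa$ small enough this gives $\tau=O(\Lambda)$. ∎

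**Lemma 9.** *Let $U,U'$ be random row-submatrices of good matrices. Suppose that they have $m'\ge0.95m$ rows, the same Gram matrix, and exchangeable row pairs $(u^a,u'^a)$. Suppose also that, for some $k\in[0.9m,\,m'-2\sqrt m]$, the row $u^{k+1}$ has entropy at least $n\ln2-\lambda$ given the first $k$ row pairs. Then*
$$\mathbb E\min_\Pi\sum_ad_H(u'^a,\Pi u^a)\le C(\lambda+1)m.$$

*Proof.* Condition on the first $k$ row pairs. By (G3), Lemma 8 applies and gives a $\Pi$ with mean distance $O(\lambda+1)$ on every later row.

Let $\hat\Pi$ minimize the total distance on the next $\lfloor\sqrt m\rfloor$ rows, which we call the sample. By (G1) and exchangeability, distinct columns of $U$ have correlation at most $1/2$ in modulus on the sample, except with probability $n^2e^{-\Omega(\sqrt m)}$. In that case, each coordinate where $\Pi$ and $\hat\Pi$ differ causes a disagreement on at least a quarter of the sample. So they differ in $O(\lambda+1)$ coordinates on average.

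Hence $\hat\Pi$ has mean distance $O(\lambda+1)$ on the last row. It depends only on the sample, so by exchangeability the same holds on every row outside the sample. On the sample it does at least as well as $\Pi$. ∎

### 3.3 From small entropy to uniqueness

Draw $X'$ uniformly among the sign matrices with the same Gram matrix as $X$. Both matrices are marginally uniform, so both are good with high probability.

**Approximate agreement –** Let $k=\lceil(1-\varepsilon)m\rceil$. The model with $k$ rows is still below its threshold. Theorem 1 therefore gives $H(X'_{[k]}\mid X_{[k]})=o(mn)$.

The remaining rows of $X$ are i.i.d. given $X_{[k]}$. So each of them retains entropy $n\ln2-o(n)$ given $(X_{[k]},X'_{[k]})$. This remains true after conditioning on both matrices being good. By Lemma 9, some signed permutation brings $X'$ within distance $o(mn)$ of $X$, with high probability.

**Halving the distance –** For a small constant $c_1\le c_0$, put
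$$\tau_i=2^{-i}c_1n,\qquad\delta_i=(\tau_i/n)^{1/4}+n^{-0.005},$$
$$m_0=\lceil0.99m\rceil,\qquad m_{i+1}=m_i-\lfloor\delta_im\rfloor.$$
Stop as soon as $\tau_i\le n^{0.1}$. For small $c_1$, every $m_i$ is at least $0.95m$.

Let $E_i$ be the event that both matrices are good and that, after some signed permutation, $m_i$ of their row pairs are each within distance $\tau_i$. We have shown that $\mathbb P(E_0)\to1$. We claim that $\mathbb P(E_i\setminus E_{i+1})\le1/m$.

Suppose not, and condition on this event. Apply the signed permutation, keep the $m_i$ rows, and put them in uniformly random order. Call the resulting matrices $U,U'$. Every value of $U$ has probability at most $m\cdot m!\,2^{-m_in}$.

Write $\tau=\tau_i$. Conditioning on the earlier row pairs, define
$$\lambda_a=n\ln2-H(u^a\mid\text{past})\ge0,\qquad e_a=H(u'^a\mid u^a,\text{past}).$$
Since $H(U,U')\ge H(U)$, the chain rule gives
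$$\sum_a\lambda_a\le\sum_ae_a+O(m\ln m).$$

We always have $e_a\le\tau\ln(en/\tau)$. Two candidates for $u'^a$ are within distance $2\tau$, and their difference is orthogonal to all earlier rows of $U'$. For $a>\theta(\tau)m+1$, property (G4) thus gives $e_a=O(n^{0.05}\ln n)$.

Consequently some $k\in[0.9m,0.94m]$ has
$$\lambda_{k+1}=O\big(\tau\,\theta(\tau)\ln(en/\tau)\big).$$
For small $c_1$, Lemma 9 makes the expected optimal total distance smaller than $\lfloor\delta_im\rfloor\tau/2$. Then $E_{i+1}$ holds with positive conditional probability, a contradiction. This proves the claim.

**Exact agreement –** There are $O(\ln n)$ steps. So with high probability, after a signed permutation, the rows in a set $R$ of size at least $0.95m$ differ in at most $n^{0.1}$ entries each. By (G5), $X_R$ and $X_R'$ differ in fewer than $n^{0.4}$ columns.

Cancel the common columns. The two remaining families have the same sum of outer products, hence the same span. By (G2), $X_R$ and $X_R'$ are equivalent, and we may take them equal. Any other row pair satisfies $X_R(u-u')=0$, so $u=u'$ by (G3). Thus $X'$ is equivalent to $X$ with high probability.

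**All solutions –** Call an equivalence class *generic* if its columns are distinct up to sign. Generic classes all have the same size. They make up a fraction $1-O(n^22^{-m})$ of the matrices, and also of the classes.

If two generic classes share a Gram matrix, a uniformly drawn solution is inequivalent to a given one with probability at least $1/2$. So only a fraction $o(1)$ of generic classes share their Gram matrix with another generic class. Among the others, those that share it with a non-generic class inject into the non-generic classes. They too form a fraction $o(1)$. This proves Theorem 2. ∎

## Conclusion and openings

For discrete priors on the integers and polynomially small noise, the counting bound gives the exact factorization threshold. The correlations identified in [1] change the mutual information only by $o(m^2\ln m)$ in this regime.

Several questions remain. Our proofs give no efficient algorithm and do not determine the width of the critical window. Exact recovery without side information is proved only for uniform signs in the noiseless symmetric model. Finally, Lemma 6 does not use the matrix structure, so it may help with tensors of higher order.

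## A Two hashing lemmas

We use the Kolmogorov–Rogozin inequality in the following form. If $u$ has i.i.d. coordinates from a discrete prior and $v\ne0$, then $\mathbb P(u\cdot v=0)\le C|\operatorname{supp}v|^{-1/2}$.

### A.1 Proof of Lemma 4

Let $\mu$ be the law of $x$ given $\mathcal G$. Call $x$ *light* if the Hamming ball of radius $b/\ln b$ around it has $\mu$-mass at most $b^{-1/2}$. For light $x$, Jensen's inequality gives
$$\mathbb E_u\big[-\ln\mu\{x':u\cdot x'=u\cdot x\}\big]\ge-\ln\big(b^{-1/2}+C\sqrt{\ln b/b}\big)=(\tfrac12-o(1))\ln b.$$

A maximal $(2b/\ln b)$-separated family of non-light points has at most $\sqrt b$ members. So there are only $e^{o(b)}$ non-light points. Moreover, $x$ lies in a typical set of size $e^{b(h_P+o(1))}$ with probability $1-o(1)$. Hence
$$H(x\mid\mathcal G)\le bh_P\,\mathbb P(x\text{ is light})+o(b).$$
The lemma follows from these two bounds. ∎

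### A.2 Proof of Lemma 5

It suffices to obtain an error $O(\delta m\ln m)$ for small $\delta$. Positive constants $c$ may depend on $\delta$ and change from line to line.

Let $y=(X'+\Psi)u+\sigma z$, let $M=\lfloor m^{\gamma/2-\delta}\rfloor$, and let $q_j=\lfloor y_j/\sigma\rfloor\bmod M$. Then $I(u;y)\ge H(q)-O(m)$.

Fix $j\le k'$ with $j\ell\le(h_Q-\delta)n$, and fix the earlier rows of $X'$. Let $\mu$ be the law of $u$ given $q_{<j}$. There are at most $M^j$ values of $q_{<j}$. Hence, except with probability $e^{-cn}$, the law $\mu$ is *spread*, in the sense that
$$\mu\{u:\mu(u)>e^{-\delta n/2}\}\le e^{-cn}.$$

**Many undetermined coordinates –** Fix a spread $\mu$, and put $v_i=1-\max_a\mu(u_i=a\mid u_{<i})$. Since $\sum_a\mu(a\mid u_{<i})^{1/2}\le e^{C\sqrt{v_i}}$, we have
$$\mathbb E_\mu\Big[\mu(u)^{-1/2}\,e^{-C\sum_i\sqrt{v_i}}\Big]\le1.$$
With the Cauchy–Schwarz inequality, this shows that $\sum_iv_i\ge cn$ outside a set of $\mu$-mass $e^{-cn}$.

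**Fourier decay –** Let $x$ and $\psi$ be the $j$-th rows of $X'$ and $\Psi$. Put $\phi(\theta)=\mathbb E_\mu e^{\mathrm i\theta(x+\psi)\cdot u}$. Take $2\pi/(\sigma M)\le\theta\le\theta_0$, where $\theta_0$ is a small constant, and let $t=\lceil\theta^{-2}\rceil$. Note that $t\ln m=o(n)$.

Draw $u^1,\dots,u^{2t}$ independently from $\mu$, and put $w=\sum_s(-1)^su^s$. Then
$$\mathbb E_x|\phi(\theta)|^{2t}\le\mathbb E\prod_i|\hat P(\theta w_i)|.$$

If $g$ is the difference of two atoms of $P$, then $|\hat P(\omega)|\le1-c(1-\cos g\omega)$. Given the earlier coordinates, $|\mathbb Ee^{\mathrm ig\theta u_i^s}|\le e^{-c\theta^2v_i^s}$. Since $\theta^2\sum_sv_i^s\le4$, it follows that
$$\mathbb E\big[\,|\hat P(\theta w_i)|\ \big|\ \text{earlier coordinates}\big]\le\exp\Big(-c\theta^2\sum_sv_i^s\Big).$$

The associated supermartingale gives $\mathbb E_x|\phi(\theta)|^{2t}\le e^{-cn}$. By Markov's inequality, $|\phi(\theta)|\le1/m$ except with probability $e^{-cn}$ over $x$.

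**Conclusion –** Apply this to all positive multiples of $2\pi/(\sigma M)$ below $\theta_0$. The noise damps the larger frequencies, since $\sigma\ge\ln m$. The density of $y_j\bmod\sigma M$ is then at most twice the uniform density.

By Fubini's theorem and Markov's inequality, $H(q_j\mid q_{<j})\ge(1-o(1))\ln M$, except with conditional probability $e^{-cn}$ over row $j$. The probability that more than $\delta m$ rows fail is at most $2^ke^{-c\delta mn}$. Summing over the other rows proves the lemma. ∎

## B Proof of Lemma 6

It suffices to prove the lemma with $O(\varepsilon)$ in place of $\varepsilon$. We write $\|\cdot\|_1$ for the trace norm.

### B.1 The observations and the subspace

Put $a=7+6/\varepsilon$ and $w=\lceil\ln^6m\rceil$. Starting from $O_i^0=S_i$, define
$$\Sigma_t=m^{-4a}\,\mathrm{Id}+\frac1K\sum_i\mathbb E\big[\operatorname{Cov}(\xi_i\mid\mathcal P_{tw},O_i^t)\,\big|\,\mathcal P_{tw}\big],$$
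$$O_i^{t+1}=\big(O_i^t,\ \Sigma_t^{-1/2}\xi_i+z_{i,t}\big),$$
where the $z_{i,t}$ are independent standard Gaussian vectors.

The range of $\ln\det\Sigma_t$ has length $O(ak\ln m)$. Hence some $t<\varepsilon\ln m$ satisfies
$$\mathbb E[\ln\det\Sigma_t-\ln\det\Sigma_{t+1}]\le C_\varepsilon k.\tag{6}$$
Fix this $t$, and put $\Sigma=\Sigma_t$ and $O_i=O_i^t$. We will choose $r$ strictly between $tw$ and $(t+1)w$.

By the Gaussian capacity bound, each of the $t$ noisy observations carries at most $k/2$ nats, on average over $i$. This proves (a).

Let $V_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $m^{-2a}$. Define
$$V=\operatorname{span}\{v\in\mathbb Z^k:\ |v|_\infty\le2B,\ \operatorname{dist}(v,V_0)\le m^{-a/2}\}.$$
A basis of such vectors has Gram determinant at least $1$. Its singular values are at most $m^3$, and at least $\dim V-\dim V_0$ of them are at most $m^{1-a/2}$. Hence
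$$\dim V\le\dim V_0+\varepsilon k.\tag{7}$$

Draw $\xi_i$ twice, independently given $(\mathcal P_{tw},O_i)$. By Chebyshev's inequality, the difference lies in $V$ except with probability $2Kkm^{-a}\le m^{-3}$. Fano's inequality gives (b).

### B.2 Pinning

For a set $I$ of indices and $s>0$, let $z$ be standard Gaussian and put
$$y=\Sigma^{-1/2}\sum_{i\in I}\xi_i+\sqrt s\,z,\qquad f=\mathbb E[z\mid y,O_I,\mathcal P_r],$$
$$M_r(I,s)=\mathbb E\big[(z-f)(z-f)^\top\mid\mathcal P_r\big].$$
Then $0\preceq M_r\preceq\mathrm{Id}$. We regard $f$ as a random function of $z$.

Place the indices in uniformly random order at the leaves of a binary tree of depth $L=\log_2K$. For a node $I$ with $2^j$ leaves and real $x$, put
$$\mu_r(j,x)=\mathbb E\operatorname{Tr}M_r(I,2^x),\qquad e_r=\mu_r-\mu_{r+1}\ge0.$$
By pigeonhole, we can choose $r$ so that
$$\sum_{j=0}^L\int_0^{L+1}(e_{r-1}+e_r)(j,x)\,dx=O(k/\ln^4m).\tag{8}$$

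Given $(X,\mathcal Y)$, the data outside $I$ can be replaced by the same data from the next copy. Therefore, at pinning level $r-1$ or $r$:

**(P)** *Revealing any data outside $I$ changes $f$ by at most the corresponding $e$, in mean square.*

### B.3 Two comparison inequalities

Work at either of these two levels. Let $I$ have children $I_1,I_2$, with estimators $f_1,f_2$ and matrices $M_1,M_2$ at noise $s$. Let $F_s$ be the estimator for $I$. Write $s=2^x$, let $j$ be the level of the children, and let $e=e(j,x)$.

**Same noise –** Reveal all the data of $I_2$. The resulting estimator uses more information than either $F_s$ or $f_1$. By (P) and the Pythagorean identity,
$$M(I,s)\succeq M_1-E,\qquad\mathbb E\|E\|_1\le e,\tag{9}$$
$$\mathbb E|F_s(z)-f_1(z)|^2\le2\big[\mu(j+1,x)-\mu(j,x)\big]+4e.\tag{10}$$
The same bounds hold for $I_2$.

**Doubled noise –** Observe the two children with independent noises $z_1,z_2$. The sum of these observations is an observation of $I$ at noise $2s$, with $z=(z_1+z_2)/\sqrt2$.

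By (P), the estimator of $z$ from both observations is within $O(\sqrt e)$ of $(f_1(z_1)+f_2(z_2))/\sqrt2$ in $L^2$. Also by (P), the conditional mean of $z_1-f_1$ given all the data of $I_2$ has $L^2$ norm at most $\sqrt e$. So the cross-covariance of $z_1-f_1$ and $z_2-f_2$ has expected trace norm at most $\sqrt{ke}$. It follows that
$$M(I,2s)\succeq\tfrac12(M_1+M_2)-E,\qquad\mathbb E\|E\|_1=O(\sqrt{ke}),\tag{11}$$
$$\mathbb E\Big|F_{2s}(z)-\frac{f_1(z_1)+f_2(z_2)}{\sqrt2}\Big|^2\le2\big[\mu(j+1,x+1)-\mu(j,x)\big]+O(\sqrt{ke}).\tag{12}$$

### B.4 The error matrix is nearly a projection

Use level $r-1$, and average over $0\le j<L$ and $x\in[0,L]$. The brackets in (10) and (12) telescope, and their averages are $O(k/L)$. Together with (8), this makes both left sides $o(k)$ on average.

By (10), $\mathbb E|f_1(z)-f_2(z)|^2=o(k)$. We may therefore replace $f_2$ by $f_1$ in (12).

A Hermite component $\varphi_d$ of degree $d$ satisfies $\mathbb E[\varphi_d(z_1)\mid z]=2^{-d/2}\varphi_d(z)$. Consequently, for any functions $\varphi$ and $F$,
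$$\mathbb E\Big|F(z)-\frac{\varphi(z_1)+\varphi(z_2)}{\sqrt2}\Big|^2\ge\frac12\sum_{d\ge2}\|\varphi_d\|^2.$$
Thus $f_1$ is within $o(k)$ of an affine function of $z$, in mean square.

Now compute $f_2$ from copy number $r$ instead of the current data. This preserves its joint law with $f_1$, so its affine part approximates $f_1$. That affine function depends only on $\mathcal P_r$ and on independent noise. By (8), it also approximates the level-$r$ estimator $f$ for $I_1$.

This estimator has conditional mean zero and satisfies
$$\mathbb E[fz^\top\mid\mathcal P_r]=\mathbb E[ff^\top\mid\mathcal P_r]=\mathrm{Id}-M_r.$$
Its squared distance to affine functions with such coefficients is therefore $\operatorname{Tr}(M_r-M_r^2)$. We conclude that, on average over $(j,x)$,
$$\mathbb E\operatorname{Tr}(M_r-M_r^2)=o(k).\tag{13}$$

### B.5 The rank of the projection

Put
$$\bar M=\frac1K\sum_iM_r(\{i\},1),\qquad\Gamma=\mathbb E\big[\Sigma^{-1/2}\Sigma_{t+1}\Sigma^{-1/2}\mid\mathcal P_r\big].$$
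Monotonicity of the error under conditioning gives $\bar M\succeq\Gamma-m^{-4a}\Sigma^{-1}$. In particular $\Gamma\preceq2\,\mathrm{Id}$.

By (6) and Jensen's inequality, $\mathbb E\ln\det\Gamma\ge-C_\varepsilon k$. So for some $\eta=\eta(\varepsilon)>0$, at most $\varepsilon k$ eigenvalues of $\Gamma$ lie below $2\eta$, on average. On $V_0$ we have $m^{-4a}\Sigma^{-1}\preceq m^{-2a}\,\mathrm{Id}$. Hence $\bar M$ has, on average, at least $\mathbb E\dim V_0-\varepsilon k$ eigenvalues above $\eta$.

Take a node $I$ at level $j\ge x$. Apply (11) $\lfloor x\rfloor$ times, and then apply (9), averaged over the two children, down to the leaves. For $s\in[1,2]$ we have $M_r(\{i\},s)\succeq\frac12M_r(\{i\},1)$, because $sM_r$ increases with $s$. The average of $M_r(\{i\},1)$ over the random set $I$ is within $k2^{-j/2}$ of $\bar M$, in expected trace norm. Hence
$$M_r(I,2^x)\succeq\tfrac12\bar M-E.$$
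By (8) and the Cauchy–Schwarz inequality, $\mathbb E\|E\|_1=o(k)$ on average over $0\le x\le j<L$.

It follows that $M_r(I,2^x)$ has, on average, at least $\mathbb E\dim V_0-\varepsilon k-o(k)$ eigenvalues above $\eta/4$. By (13), the total distance of these eigenvalues to $1$ is $o(k)$.

Inequality (9) carries this trace bound up to the root. For each $x\le(1-\varepsilon)L$, average over the levels $j\in[x,L)$. Using (7) and (8), we get
$$\frac1L\int_0^L\mu_{r+1}(L,x)\,dx\ge\mathbb E\dim V-O(\varepsilon k).$$

Finally, the I-MMSE identity [17] says that the derivative of mutual information in the signal-to-noise ratio is half the mean squared error. At signal-to-noise ratio $2^{-x}$ that error is $2^x\mu_{r+1}(L,x)$. Therefore
$$H\Big(\sum_i\xi_i\ \Big|\ \mathcal P_{r+1},O\Big)\ge\frac{\ln2}2\int_0^L\mu_{r+1}(L,x)\,dx,$$
which proves (c). ∎

## C Proof of Lemma 7

**(G1)** This follows from Hoeffding's inequality.

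**(G2)** We follow Odlyzko's counting idea [6]. A minimal dependence among $t\le n^{0.99}$ columns is determined, up to scale, by at most $t$ rows. A combination equal to a sign vector is determined by $t$ rows and $t$ signs. In both cases there are $e^{o(m)}$ choices of columns, rows and signs.

Condition on the chosen rows. Each other row satisfies a given dependence with probability at most $1/2$. A combination with at least two nonzero coefficients equals $\pm1$ on it with probability at most $3/4$. The probability of $0.9m-t$ successes is therefore $e^{-\Omega(m)}$.

**(G3)** We use Halász's inequality [18, 19]. If an $r\times n$ matrix has $q$ disjoint sets of $r$ independent columns, it annihilates a uniform sign vector with probability at most $C_rq^{-r/2}$.

By (G2), every nonzero vector in the kernel of $X_R$ has support larger than $n^{0.99}$. For any $r$ independent kernel vectors, a greedy choice thus gives $q\ge\lfloor n^{0.99}/r\rfloor$. A fixed family of this kind lies in the kernel with probability at most $m^{-0.445rm}$.

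There are at most $2^m$ choices of $R$, and $3^n\le m^{0.397m}$. The case $r=1$ excludes nonzero kernel vectors in $\{0,\pm1\}^n$. Since $11\cdot0.397<10\cdot0.445$, the case $r=10$ excludes eleven affinely independent points in one fibre. Each fibre therefore has at most $3^9$ points.

**(G4)** There are $\exp(O(\tau\ln(en/\tau)))$ vectors to consider. Writing $\theta=\theta(\tau)$, each is orthogonal to $\theta m$ rows with probability at most
$$(Cn^{-0.025}/\theta)^{\theta m}\le e^{-\Omega(\theta n)}.$$
For small $c_0$, a union bound over the vectors and over $\tau$ succeeds.

**(G5)** There are $\exp(O(mn^{0.1}\ln n))$ choices of $R$ and of the difference $D$. If $D$ has at least $n^{0.4}$ nonzero columns, it has $r=\lceil n^{0.3}\rceil$ independent rows. Condition on the corresponding rows of $X$.

Equality of the Gram matrices then imposes $r$ independent affine equations on every other row in $R$. This has probability at most $2^{-r(0.9m-r)}$, and the union bound succeeds. ∎
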